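\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\basic}{$\mathsf{VarAlloc}$}
\newcommand{\gena}{$\mathsf{CorrVarAlloc}$}
\newcommand{\genb}{$\mathsf{GraphVarAlloc}$}
\newcommand{\genbcorr}{$\mathsf{CorrGraphVarAlloc}$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\obj}{\mathrm{OBJ}}

\title{Allocating Variance by Rounding and Greedy Covering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paes Leme, Stein, Teng and Worah asked how to divide one unit of variance among Gaussian variables $X_1,\dots,X_n$ with given means so that $\E\sum_{j=1}^m\max_{i\in S_j}X_i$ is as large as possible. We give short, self-contained proofs of their four algorithmic theorems, which cover both independent and correlated variables:
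\begin{itemize}
\item For one set, their polynomial time approximation schemes (PTAS) follow from rounding an optimal solution toward zero and computing one fourth moment.
\item For many sets, one run of greedy set cover gives the ratio $1+\sqrt{2\pi}<3.51$, in place of their $O(\log n)$.
\end{itemize}
The proofs use no chaining, transportation distances or submodular maximization.
\end{abstract}

\section{Introduction}

A predictor can often be made more accurate on some inputs at the price of being less accurate on others. When its outputs compete, as in an auction, the quantity of interest is the expectation of the largest output. \citet{PSTW} model this trade-off by a fixed budget of variance that is shared among Gaussian variables. Although the resulting problem is non-convex, their main result is that it has a PTAS. They also give a logarithmic approximation for sums of maxima.

Their proof of the PTAS controls two errors by different methods: the error from deleting small variances, and the error from discretizing the remaining ones. We treat deletion as a case of rounding, and bound the whole error by one line of calculation. The reason this works is that the budget bounds the $\ell_2$ norm of the standard deviations, while the objective is Lipschitz in the smaller $\ell_4$ norm.

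Subsection~\ref{sbs:form} defines the problems, Subsection~\ref{sbs:results} states the theorems, and Subsection~\ref{sbs:related} compares our arguments with earlier ones. Section~\ref{sec:proofs} contains the complete proofs. The appendix has two supplements on which the theorems do not depend.

\subsection{Problem formulation}\label{sbs:form}

The input includes a vector of means $\mu\in\R^n$. An \emph{allocation} is a positive semi-definite $n\times n$ matrix $\Sigma$ of trace $1$, and it determines $X\sim\N(\mu,\Sigma)$.

\medskip\noindent{\em One set:} The objective is $\obj(\Sigma)=\E\max_{i\in[n]}X_i$. In \basic\ the variables must be independent, so $\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_n^2)$. In \gena\ every allocation is feasible.

\medskip\noindent{\em Many sets:} The input also lists nonempty sets $S_1,\dots,S_m\subseteq[n]$, and
\[
\obj(\Sigma)=\E\sum_{j=1}^m\max_{i\in S_j}X_i .
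\]
The independent version is \genb, and the unrestricted one is \genbcorr.

\medskip\noindent In each problem $\opt$ is the largest feasible value. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

\subsection{Algorithmic results}\label{sbs:results}

All the algorithms are deterministic. The first two statements are Theorems 1.1 and 1.2 of \citet{PSTW}, here with no condition on the signs of the means.

\begin{theorem}\label{thm:ind}
For each fixed $\eps>0$, a feasible $\widehat\Sigma$ for \basic\ with $\obj(\widehat\Sigma)\ge\opt-\eps$ can be found in time polynomial in $n$.
\end{theorem}

\begin{theorem}\label{thm:cor}
For each fixed $\eps>0$, a feasible $\widehat\Sigma$ for \gena\ with $\obj(\widehat\Sigma)\ge\opt-\eps$ can be found in time polynomial in $n$.
\end{theorem}

The third statement strengthens their Theorems 1.3 and 1.4, where the ratio is $O(\log n)$.\footnote{Their proofs also take $\mu\ge0$. Some such condition is needed: if $\opt<0$, no solution has value at least $c\cdot\opt$ with $c<1$.}

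\begin{theorem}\label{thm:many}
If $\mu_1,\dots,\mu_n\ge0$, one can find in time polynomial in $n$ and $m$ a diagonal allocation $\widehat\Sigma$ with
$\obj(\widehat\Sigma)\ge\opt/(1+\sqrt{2\pi})$, for both \genb\ and \genbcorr.
\end{theorem}

\subsection{Related work}\label{sbs:related}

The only earlier proofs we know are those of \citet{PSTW}, whose arXiv version we follow. The plan of searching exhaustively over sparse grid points is theirs. They discard small variances by a dyadic chaining argument in the style of \citet{Tal}. They then justify the grid by estimates for truncated normal distributions in the independent case, and by the Gaussian Wasserstein formula and eigenvalue perturbation in the correlated case. Lemma~\ref{lem:four} replaces all three arguments. Our plain search has a larger exponent of $n$ than theirs, but Appendix~\ref{app:linear} makes its running time linear in $n$. For many sets, they group the variances into $O(\log n)$ scales, maximize a submodular function at each scale, and prove a correlation gap. We need none of these steps. We do not revisit their results on concavity and random instances.

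Our tools are classical. Bounding a maximum by a sum of moments is a standard maximal inequality \citep[see][]{BLM}. Small nets for the Euclidean ball in $\ell_q$, $q>2$, are familiar from the theory of entropy numbers \citep{Sch,KV}. Lemma~\ref{lem:greedy} and its proof are the case $p=1$ of Lemma~1 and Theorem~1 of \citet{CD}, who extend a result of \citet{DJLLP} on clique partitions. What we add is the use of these tools for variance allocation, in particular the triangular rounding in Subsection~\ref{sbs:cor} and the reduction to covering in Subsection~\ref{sbs:many}.

\section{Technical results and proofs}\label{sec:proofs}

\subsection{One set with independent variables}\label{sbs:ind}

We generate every solution from the same vector $g\sim\N(0,I_n)$. For an $n\times n$ matrix $A$ with rows $a_1,\dots,a_n$, let
\[
F(A)=\E\max_{i\in[n]}\big(\mu_i+\langle a_i,g\rangle\big).
\]
This is the objective at the covariance matrix $AA^T$, whose trace is $\|A\|_F^2$.

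\begin{lemma}\label{lem:four}
If $A$ and $B$ have rows $a_i$ and $b_i$, then $|F(A)-F(B)|^4\le3\sum_i\|a_i-b_i\|^4$.
\end{lemma}

\begin{proof}
The two maxima differ by at most $\max_i|\langle a_i-b_i,g\rangle|$. By Jensen's inequality,
\[
|F(A)-F(B)|^4\le\E\max_i\langle a_i-b_i,g\rangle^4\le\sum_i\E\langle a_i-b_i,g\rangle^4=3\sum_i\|a_i-b_i\|^4.\qedhere
\]
\end{proof}

Fix a positive integer $k$. A \emph{candidate} is an $n\times n$ matrix $B$ with $\|B\|_F\le1$ whose entries are integer multiples of $1/k$. For \basic\ we also require $B$ to be diagonal. Algorithm~\ref{alg:grid} tries every candidate and gives any unused variance to $X_1$.

\begin{algorithm}[htb]
\caption{A PTAS for one set}\label{alg:grid}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} means $\mu$, accuracy $\eps$, grid parameter $k$
\STATE Estimate $F$ to within $\eps/4$ at each candidate, and let $\widehat B$ have the largest estimate.
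\STATE {\bfseries Output:} $\widehat\Sigma=\widehat B\widehat B^T+\mathrm{diag}(1-\|\widehat B\|_F^2,0,\dots,0)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:search}
For fixed $k$ and $\eps$, Algorithm~\ref{alg:grid} runs in time polynomial in $n$. Its output is feasible, and $\obj(\widehat\Sigma)\ge F(B)-\eps/2$ for every candidate $B$.
\end{lemma}

\begin{proof}
The output is an allocation, and it is diagonal if $\widehat B$ is. It is obtained by adding independent centered noise to $\mu+\widehat Bg$. As the maximum is convex, Jensen's inequality gives $\obj(\widehat\Sigma)\ge F(\widehat B)\ge F(B)-\eps/2$.

Since $kB$ has integer entries, $\sum_{i,j}|kB_{ij}|\le\sum_{i,j}(kB_{ij})^2\le k^2$. So $kB$ is a sum of $k^2$ matrices, each of which is zero or has a single nonzero entry $\pm1$. We can therefore list the candidates by trying $(2n^2+1)^{k^2}$ sums.

To estimate $F(B)$, replace the $g_j$ by i.i.d.\ finitely valued approximations $h_j$, with rational values and probabilities, such that $\E|g_j-h_j|\le\eps/(4k)$. Their law depends only on $k$ and $\eps$ and is fixed in advance. The error is at most $\sum_{i,j}|B_{ij}|\cdot\eps/(4k)\le\eps/4$. Since $B$ has at most $k^2$ nonzero columns, the new expectation is a weighted sum of a constant number of maxima of $n$ numbers.
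\end{proof}

It remains to find a candidate with $F(B)\ge\opt-\eps/2$.

\begin{proof}[Proof of Theorem~\ref{thm:ind}]
Take $k=\lceil7/\eps^2\rceil$, and let $A=\mathrm{diag}(\sigma_1,\dots,\sigma_n)$ hold the optimal standard deviations. Round each $\sigma_i$ down to a multiple of $1/k$. The result is a candidate $B$, and the errors $e_i=\|a_i-b_i\|$ satisfy $e_i\le1/k$ and $e_i\le\sigma_i$. Hence
\[
\sum_ie_i^4\le\frac1{k^2}\sum_i\sigma_i^2=\frac1{k^2}.
\]
By Lemma~\ref{lem:four}, $F(B)\ge\opt-(3/k^2)^{1/4}\ge\opt-\eps/2$. Now apply Lemma~\ref{lem:search}.
\end{proof}

\subsection{One set with correlated variables}\label{sbs:cor}

Now a row of $A$ may contain many entries, each with its own rounding error. We choose $A$ so that rows with many nonzero entries have small norm.

\begin{proof}[Proof of Theorem~\ref{thm:cor}]
Take $k=\lceil48/\eps^4\rceil$, and let $\Sigma$ be optimal. Relabeling the variables preserves the set of candidates, so we may assume that $\Sigma_{11}\ge\dots\ge\Sigma_{nn}$. Write $\Sigma=AA^T$ with $A$ lower triangular (the Cholesky factorization, which exists also for singular $\Sigma$). Then $a_i$ has at most $i$ nonzero entries, and $\|a_i\|^2=\Sigma_{ii}\le1/i$.

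Round each entry of $A$ toward zero to a multiple of $1/k$. The result is a candidate $B$, and the errors $e_i=\|a_i-b_i\|$ satisfy
\[
e_i^2\le\frac i{k^2}\qquad\text{and}\qquad e_i^2\le\Sigma_{ii}\le\frac1i .
\]
Multiplying these bounds shows that $e_i^2\le1/k$. Hence $\sum_ie_i^4\le\frac1k\sum_i\Sigma_{ii}=\frac1k$. By Lemma~\ref{lem:four}, $F(B)\ge\opt-(3/k)^{1/4}\ge\opt-\eps/2$. Now apply Lemma~\ref{lem:search}.
\end{proof}

\subsection{Many sets}\label{sbs:many}

A singleton set contributes the same nonnegative amount under every allocation, so it suffices to prove Theorem~\ref{thm:many} with the singletons deleted. If no set remains, every allocation is optimal. We therefore assume that $m\ge1$ and that $|S_j|\ge2$ for all $j$.

An \emph{assignment} sends each set $S_j$ to one of its elements. Its \emph{load vector} $c$ records the number $c_i$ of sets sent to $i$. Algorithm~\ref{alg:greedy} builds an assignment greedily and makes the standard deviations proportional to its loads.

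\begin{algorithm}[htb]
\caption{A constant-factor approximation for many sets}\label{alg:greedy}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} sets $S_1,\dots,S_m$, each of size at least $2$
\WHILE{some set is unassigned}
\STATE Choose an index $i$ that lies in the most unassigned sets, and assign all of those sets to $i$.
\ENDWHILE
\STATE Let $d$ be the load vector, and put $\hat\sigma_i=d_i/\|d\|$.
\STATE {\bfseries Output:} $\widehat\Sigma=\mathrm{diag}(\hat\sigma_1^2,\dots,\hat\sigma_n^2)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[\citealp{DJLLP,CD}]\label{lem:greedy}
The load vector $c$ of any assignment satisfies $\|c\|^2\le2\|d\|^2$.
\end{lemma}

\begin{proof}
Let the weight of a set be the number of sets assigned in the same greedy step, itself included. The total weight is $\|d\|^2$. Fix $i$, and list the $c_i$ sets that the given assignment sends to $i$ in reverse order of their greedy steps. Just before the $t$-th of them is assigned, $i$ lies in at least $t$ unassigned sets, so that set has weight at least $t$. Thus $\|d\|^2\ge\sum_i(1+\dots+c_i)\ge\|c\|^2/2$.
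\end{proof}

Every outcome of the random variables defines an assignment too, so we can apply the lemma to each outcome separately.

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Let $M=\sum_j\max_{i\in S_j}\mu_i$. Take any allocation $\Sigma$, put $Y=X-\mu$, and let $Y^+$ be its coordinatewise positive part. Send each $S_j$ to an element at which $Y$ is largest, and let $c$ be the resulting random load vector. By Cauchy--Schwarz and Lemma~\ref{lem:greedy},
\[
\sum_j\max_{i\in S_j}X_i\le M+\langle c,Y\rangle\le M+\sqrt2\,\|d\|\,\|Y^+\| .
\]
Each $Y_i$ is symmetric, so $\E\|Y^+\|^2=\frac12\sum_i\Sigma_{ii}=\frac12$. Taking expectations gives $\opt\le M+\|d\|$ in both problems.

Now let $X\sim\N(\mu,\widehat\Sigma)$ and again put $Y=X-\mu$. Jensen's inequality gives $\obj(\widehat\Sigma)\ge M$. Suppose the algorithm assigns $S_j$ to $i$, and let $i'$ be another element of $S_j$. Since $\mu\ge0$,
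\[
\E\max_{\ell\in S_j}X_\ell\ge\E\max(Y_i,Y_{i'})=\frac12\E|Y_i-Y_{i'}|=\sqrt{\frac{\hat\sigma_i^2+\hat\sigma_{i'}^2}{2\pi}}\ge\frac{\hat\sigma_i}{\sqrt{2\pi}} .
\]
Summing over $j$ gives $\obj(\widehat\Sigma)\ge\sum_id_i\hat\sigma_i/\sqrt{2\pi}=\|d\|/\sqrt{2\pi}$. Therefore
\[
\opt\le M+\|d\|\le(1+\sqrt{2\pi})\,\obj(\widehat\Sigma).\qedhere
\]
\end{proof}

\appendix

\section{Further Details for One Set}

\subsection{Only the largest means need variance}\label{app:linear}

Let $r=k^2$, with $k$ as in the proof of Theorem~\ref{thm:ind} or~\ref{thm:cor}, and suppose that $n>r+1$. The guarantee $\opt-\eps$ still holds if we run Algorithm~\ref{alg:grid} on just the $r+1$ variables with the largest means and give the others variance zero. Selecting those variables takes linear time, so the whole algorithm uses $O(n)+f(\eps)$ arithmetic operations for some function $f$.

To see this, label the variables so that $\mu_1\ge\dots\ge\mu_n$. A candidate $B$ has at most $r$ nonzero rows, so its first zero row has an index $j\le r+1$. Move the nonzero rows with index above $r+1$ into distinct zero rows in $[r+1]\setminus\{j\}$. There is room, since that set has $r$ elements. For every $g$, the maximum does not decrease: each moved row is paired with a mean at least as large as before, and the term $\mu_j$, which remains, dominates the terms of all the original zero rows.

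Next permute the columns, which does not change $F$, so that the matrix is supported on the leading $(r+1)\times(r+1)$ block and is diagonal if $B$ was. Since row $j$ is zero, the variables beyond $r+1$ do not affect the maximum. So the smaller instance has a candidate of value at least $F(B)$, and Lemma~\ref{lem:search} applies to it.

\subsection{The contribution of small variances}

The chaining lemma of \citet[Lemma~2.1]{PSTW} is not used above, but a higher moment recovers it. Let $Y_i\sim\N(0,\sigma_i^2)$ have any joint law, with $\sigma_i\le\eps\le\frac12$ and $\sum_i\sigma_i^2\le1$. For the even integer $p=2\lceil\ln\frac1\eps\rceil$ we have $\E Y_i^p=(p-1)!!\,\sigma_i^p\le p^{p/2}\eps^{p-2}\sigma_i^2$. Hence
\[
\E\max_i|Y_i|\le\Big(\sum_i\E Y_i^p\Big)^{1/p}\le\sqrt p\;\eps^{1-2/p}\le e\,\eps\sqrt p=O\Big(\eps\sqrt{\ln\tfrac1\eps}\Big).
\]

\end{document}
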